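# The Exact Sample Complexity of the Max-Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

*The max-sliced Wasserstein distance compares two distributions along the direction that best separates them. Deshpande et al. showed that $O(\epsilon^{-2}d\log(1/\epsilon))$ samples estimate it to accuracy $\epsilon$ for Gaussians with identity covariance. Later work covered log-concave distributions, up to logarithmic factors. We determine the sample complexity together with its leading constant. For any two log-concave distributions with identity covariance, $(2+o(1))d/\epsilon^2$ samples suffice as $d\to\infty$. The empirical distance needs this many whenever the two distributions coincide. The result holds for sample sizes up to $\exp(d^c)$. In this range the worst marginal of a log-concave sample is, to first order, exactly as inaccurate as the sample mean.*

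## 1. Introduction

A generative model is trained on samples, so its loss should be a distance that samples estimate well. The Wasserstein distance needs exponentially many samples in the dimension. Deshpande et al. [10] proposed the max-sliced Wasserstein distance and proved that polynomially many suffice for the family $\{\mathcal N(a,I)\}$.

Maximizing over directions has a price, because the best direction also fits the noise. One direction always finds the error of the sample mean, which is about $\sqrt{d/n}$. Other directions can exploit tails, boundaries or single sample points, and one might expect them to find more. We show that, for log-concave data, they find nothing more at first order.

This paper makes three contributions:

- In Sec. 3.1 we find the leading term of the empirical error for log-concave distributions, with a polynomially smaller remainder.
- In Sec. 3.2 we deduce a sharp threshold for the number of samples, including its dependence on the separation of two translates.
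- In Sec. 3.3 we give a bound for the family of [10] that holds in every dimension, with no upper limit on the sample size.

## 2. Background

Let $\mu^\omega$ be the law of $\omega\cdot X$ for $X\sim\mu$. The max-sliced Wasserstein-2 distance is

$$D(\mu,\nu)=\max_{|\omega|=1}W_2(\mu^\omega,\nu^\omega).$$

Let $\hat\mu,\hat\nu$ be the empirical measures of independent samples of size $n$. A distribution is log-concave if it has a log-concave density on its affine hull. Examples are Gaussians, products of exponentials and uniform distributions on convex bodies.

For $\mu,\nu\in\{\mathcal N(a,I)\}$, the main theorem of [10] gives $|D(\hat\mu,\hat\nu)-D(\mu,\nu)|\le\epsilon$ with high probability when $n\ge C\epsilon^{-2}d\log(1/\epsilon)$. Niles-Weed and Rigollet [19] obtained bounds with a term $\sqrt{d\log n/n}$ under transport inequalities, and Nietert et al. [18] treated log-concave distributions. The closest result for this class is due to Bartl and Mendelson [2]. For identity covariance and $n\ge Cd$, they place $D(\hat\mu,\mu)$ between $c\sqrt{d/n}$ and $C\sqrt{d/n}\log^2(n/d)$. For the smaller max-sliced $W_1$ distance, essentially sharp orders are known in great generality [3, 6].

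An exact constant was found by Montanari and Zhou [17] for Gaussian data with $n/d\to\alpha<\infty$: the possible limits of empirical marginals form a set of $W_2$ radius $1/\sqrt\alpha$ around $\mathcal N(0,1)$. In that regime the error does not tend to zero.

Our setting adds two difficulties. The marginals need not be close to Gaussian, as the universality theory of [16] requires. In addition, $\sqrt{d/n}$ may be smaller than every power of $1/d$, so an additive normal approximation error is too large to use.

## 3. Analysis of the Max-Sliced Distance

### 3.1. The empirical error for log-concave distributions

**Claim 1** *There are universal constants $c,C>0$ with the following property. Let $\mu,\nu$ be log-concave on $\mathbb R^d$, with covariances $\Sigma_\mu,\Sigma_\nu\preceq I$. Let $1\le n\le\exp(d^c)$ and put $\mathrm{err}=Cd^{-c}\sqrt{d/n}$. With probability at least $1-C\exp(-d^c)$,*

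$$\Big|D(\hat\mu,\mu)-\sqrt{\operatorname{tr}\Sigma_\mu/n}\Big|\le\mathrm{err},\tag{1}$$

$$|D(\hat\mu,\hat\nu)-D(\mu,\nu)|\le\sqrt{(\operatorname{tr}\Sigma_\mu+\operatorname{tr}\Sigma_\nu)/n}+\mathrm{err}.\tag{2}$$

*If $\nu$ is the translate of $\mu$ by a vector of length $\beta$, so that $D(\mu,\nu)=\beta$, then also*

$$\Big|D(\hat\mu,\hat\nu)-\sqrt{\beta^2+2\operatorname{tr}\Sigma_\mu/n}\Big|\le\mathrm{err}.\tag{3}$$

**Proof.** Section 2 of the supplementary material. ■

The proof splits the sphere into $\exp(o(d))$ cells. On each cell, the projections behave like one fixed random variable plus an independent Gaussian process. We compare the sample with this model after centering, which makes the comparison error small *relative to* $d/n$. Unusually large projections are handled separately. They use a component of $\omega$ orthogonal to the component that fits the other points, so the leading constant does not increase.

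### 3.2. The sample complexity threshold

**Claim 2** *Let $\mu,\nu$ be log-concave with identity covariance, and let $\epsilon>0$ and $n\le\exp(d^c)$. Each statement below holds with probability at least $1-C\exp(-d^c)$.*

1. *If $n\ge(1+Cd^{-c/2})\,2d/\epsilon^2$, then $|D(\hat\mu,\hat\nu)-D(\mu,\nu)|\le\epsilon$.*
2. *Suppose that $\mu,\nu$ are translates at distance $\beta\le\epsilon d^c$, and put*
$$n_0=\frac{2d}{\epsilon(\epsilon+2\beta)}.$$
*The error is at most $\epsilon$ if $n\ge(1+Cd^{-c/2})n_0$. It exceeds $\epsilon$ if $n\le(1-Cd^{-c/2})n_0$.*

**Proof.** Section 3 of the supplementary material. ■

Thus the threshold is the same for every log-concave location family with identity covariance.

Some upper limit on $n$ is necessary. If one coordinate has a two-sided exponential law, its empirical $W_2$ error has order $\sqrt{\log n/n}$ [5], so (1) fails when $\log n\gg d$.

### 3.3. The Gaussian family

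**Claim 3** *Let $\mu,\nu\in\{\mathcal N(a,I)\}$, $n\ge3$ and $m>0$. With probability at least $1-e^{-m}$,*

$$|D(\hat\mu,\hat\nu)-D(\mu,\nu)|\le\frac{\sqrt{2d}+C\sqrt{\log\log n}+2\sqrt m}{\sqrt n}.$$

**Proof.** Section 3 of the supplementary material. ■

This case is much easier than Claim 1, since Gaussian comparison applies directly, as in [17].

## 4. Conclusion

We identified the leading term of the empirical max-sliced error for log-concave data, and with it the exact sample complexity of the empirical distance. The exponent $c$ is small and has not been optimized. We do not know whether the leading term persists throughout $\log n=o(d)$. For general covariances, (1) identifies that term when $\operatorname{tr}\Sigma_\mu\gg d^{1-2c}$.

# Supplementary Material

## 1. Conventions and known results

In Claims 1 and 2 we may take $d$ large, since otherwise the probability bounds are vacuous. Put

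$$M=d^c,\quad L=M^5,\quad r=\sqrt d/M,\quad k=\lceil5d/L^2\rceil,\quad \Delta=d/n,\quad\zeta=e^{-M^2},$$

$$\kappa=M^{-K},\qquad\eta=\kappa^6,\qquad p=1/\eta,\qquad p'=p/(p-1),\qquad\delta=\eta^{K'}.$$

We first choose a large universal $K\ge3$, then a large universal $K'\ge4$, and finally $c$ so small that $1/\delta\le d^{1/100}$. The universal constants $C,c_0$ in the estimates below, including those in exponents, do not depend on these choices. Since $n\le e^M$, we have $\Delta\ge e^{-M}$, and $n\zeta$ is smaller than every power of $1/d$.

We use the following known results.

**(F1) Log-concavity** [5, 8]. Linear images and products preserve log-concavity. A seminorm of a log-concave vector has $L_q$ norm at most $Cq$ times its $L_2$ norm, for $q\ge2$. A centered log-concave law $\rho$ on $\mathbb R$ with variance at most $C$ has tails at most $Ce^{-c_0t}$. Its distribution function satisfies $H'\ge c_0\min(H,1-H)$, and $n\mathbb EW_2^2(\hat\rho,\rho)\le C\log(2n)$. For $\mathcal N(0,1)$ and $n\ge3$, the last bound improves to $C\log\log n$.

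**(F2) Concentration.** A log-concave law with covariance at most $I$ has Poincaré constant at most $C\log d\le M$ [13]. Consequently $\|\varphi-\mathbb E\varphi\|_q\le Cq\sqrt M\|\nabla\varphi\|_q$ for $q\ge2$. If a function $Z$ of independent such vectors is $a$-Lipschitz jointly and $b$-Lipschitz in each vector, then $\operatorname{Var}Z\le Ma^2$ and, by [4],

$$\mathbb P(Z>\mathbb EZ+t)\le\exp\Big(-c_0\min\Big\{\frac{t^2}{Ma^2},\frac t{\sqrt M\,b}\Big\}\Big).$$

**(F3) A Stein kernel.** Let $X$ be centered, log-concave and compactly supported, with covariance $0\prec\Sigma\preceq I$. There is a matrix function $\tau$ such that, for smooth $\varphi$ and $q\ge1$,

$$\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\nabla\varphi(X)],\qquad\big\|\,\|\tau(X)\|_{\rm op}\big\|_q\le Cq^2M.$$

Indeed, for $\Sigma=I$, [15, Theorem 1.4] realizes $X$ on Wiener space with a Malliavin derivative satisfying $\mathbb E\|\mathcal DX\|_{\rm op}^{2m}\le C^m(2m+1)!(\log d)^{12m}$ for all positive integers $m$. The standard kernel [15, 20] is

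$$\tau=\mathbb E\Big[\int_0^\infty e^{-t}(P_t\mathcal DX)(\mathcal DX)^*\,dt\,\Big|\,X\Big],$$

where $P_t$ is the Ornstein–Uhlenbeck semigroup. The inequalities of Jensen and Hölder give the bound. For general $\Sigma$, use $\Sigma^{1/2}\tau\Sigma^{1/2}$.

**(F4) Dual Sudakov inequality** [14]. Let $N$ be a seminorm and $z$ a standard Gaussian vector. The Euclidean unit ball is covered by $\exp(C(\mathbb EN(z))^2/\delta^2)$ sets of $N$-diameter at most $\delta$.

**(F5) Relative VC inequality** [7]. Slabs have VC dimension $O(d)$. Hence, with probability at least $1-\zeta$, every direction $\omega$ and every interval or ray $J$ satisfy

$$|\hat\mu^\omega(J)-\mu^\omega(J)|\le M^2\sqrt{\Delta(\mu^\omega(J)+\Delta)}.$$

We also need an elementary inequality. If $0\le Z\le e^p$, then

$$\|Z\|_{p'}\le e(\mathbb EZ)^{1-1/p}\le e^2(\mathbb EZ+e^{-p}).\tag{S1}$$

The second step follows by distinguishing $\mathbb EZ\ge e^{-p}$ from $\mathbb EZ<e^{-p}$.

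## 2. Proof of Claim 1

Write $\mu_1=\mu$ and $\mu_2=\nu$, and put

$$R_l^2=\operatorname{tr}\Sigma_{\mu_l},\qquad R^2=R_1^2+R_2^2,\qquad \mathcal E_l(\omega)=\sqrt n\,W_2(\hat\mu_l^\omega,\mu_l^\omega).$$

**Proposition 2.1** *Fix a unit vector $e$. With probability at least $1-Ce^{-M}$, every unit vector $\omega$ satisfies*

$$\mathcal E_1(\omega)+\mathcal E_2(\omega)\le R\,|\omega-(\omega\cdot e)e|+Cr.$$

This implies Claim 1. The triangle inequality gives (2). Taking $\nu$ to be a point mass gives the upper bound in (1). For translates by $\beta e$, it gives

$$W_2(\hat\mu^\omega,\hat\nu^\omega)\le\beta|\omega\cdot e|+\frac{R|\omega-(\omega\cdot e)e|+Cr}{\sqrt n}\le\sqrt{\beta^2+R^2/n}+\frac{Cr}{\sqrt n}.$$

For the lower bounds, $D$ is at least the distance between the means. In both cases, $\sqrt n$ times the difference of the means is log-concave with covariance at most $2I$. By (F2), its norm is within $M^2\le r$ of its root mean square, except with probability $Ce^{-M}$. That root mean square is $R_1$ in (1) and $\sqrt{n\beta^2+R^2}$ in (3).

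### 2.1. Proof of Proposition 2.1

The errors $\mathcal E_l$ are translation invariant, so we center both laws. By approximation in $W_2$, we may assume compact supports and invertible covariances. Denote the pooled sample by $X_1,\dots,X_{2n}$, where $X_i$ belongs to sample $l(i)$.

Fix a $1/(nd)$-net $\Omega$ of the unit sphere with $\log|\Omega|\le CdM$. *Clipping* means projection of $\mathbb R$ onto $[-L,L]$. Define $f_l(\omega)$ like $\mathcal E_l(\omega)$, but with both marginals clipped. Thus $0\le f_l\le2L\sqrt n$.

We use two lemmas, proved below.

**Lemma 2.1** *With probability at least $1-Ce^{-M}$, every $a\in\mathbb R^{2n}$ with at most $k$ nonzero entries satisfies*

$$\Big|\sum_ia_iX_i\Big|\le\Big(\sum_ia_i^2R_{l(i)}^2\Big)^{1/2}+Cr|a|.$$

**Lemma 2.2** *Let $h_l\sim\mathcal N(0,\Sigma_{\mu_l})$. For every deterministic $A:\Omega\to\mathbb R$,*

$$\mathbb E\max_{\omega\in\Omega}[A(\omega)+f_l(\omega)]\le\mathbb E\max_{\omega\in\Omega}[A(\omega)+h_l\cdot\omega]+Cr.$$

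**Concentration.** The function $f_l(\omega)$ is jointly 1-Lipschitz in the sample, and its square is $4L$-Lipschitz in each point. So $\max(f_l(\omega),r)$ is $2L/r$-Lipschitz in each point, and it differs from $f_l(\omega)$ by at most $r$. Let $Z=\max_T[A+\alpha_1f_1+\alpha_2f_2]$, where $T\subseteq\Omega$ and $\alpha\in[0,1]^2$. Then (F2) gives

$$\mathbb P(Z>\mathbb EZ+3r)\le\exp(-d/M^8).\tag{S2}$$

**Replacing a few points.** Take an independent copy $(X_i')$ of the pooled sample. For $|I|\le k$, define $f_l^I$ by replacing $X_i$ with $X_i'$ for $i\in I$. Let $H_I$ be the span of $e$ and $(X_i)_{i\in I}$. For fixed $I$, the modified samples have the original law and are independent of $H_I$.

Put $R_\alpha^2=\alpha_1^2R_1^2+\alpha_2^2R_2^2$ and $h=\alpha_1h_1+\alpha_2h_2$, with independent $h_1,h_2$. Condition on $H_I$ and apply Lemma 2.2 to each sample in turn. This gives

$$\begin{aligned}\mathbb E\max_\Omega\big[\alpha_1f_1^I+\alpha_2f_2^I-R_\alpha|P_{H_I^\perp}\omega|\big]&\le\mathbb E\max_\Omega\big[h\cdot\omega-R_\alpha|P_{H_I^\perp}\omega|\big]+Cr\\&\le\mathbb E|P_{H_I}h|+\mathbb E(|h|-R_\alpha)_++Cr\le Cr.\end{aligned}$$

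The last two expectations are at most $\sqrt{2(k+1)}$ and $\sqrt2$, respectively.

There are at most $\exp(Cd/M^9)$ pairs $(I,\alpha)$ with $\alpha$ in a grid of mesh $1/(nd)$. Apply (S2), take a union bound and round $\alpha$. With probability at least $1-e^{-M}$,

$$\alpha_1f_1^I(\omega)+\alpha_2f_2^I(\omega)\le R_\alpha|P_{H_I^\perp}\omega|+Cr\tag{S3}$$

for all $|I|\le k$, $\alpha\in[0,1]^2$ and $\omega\in\Omega$.

**Restoring the large projections.** Choose $\omega\in\Omega$ to maximize $\mathcal E_1(\omega)+\mathcal E_2(\omega)-R|\omega-(\omega\cdot e)e|$. This choice is independent of $(X_i')$. By (F1), outside an event of probability $Ce^{-M}$ we have $|\omega\cdot X_i'|\le L$ and $|e\cdot X_i|\le M^2$ for all $i$, together with (S3) and the conclusion of Lemma 2.1.

Let $I=\{i:|\omega\cdot X_i|>L\}$. Then $|I|<k$. Otherwise Lemma 2.1, with coefficients $\pm k^{-1/2}$, would give $\sqrt{5d}\le L\sqrt k\le\sqrt d+Cr$.

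Put $S_l^2=\sum_{i\in I,\,l(i)=l}(\omega\cdot X_i)^2$. Clipping does not affect the modified sample in direction $\omega$, and it moves $\mu_l^\omega$ by at most $1/\sqrt n$ in $W_2$. We can therefore couple a uniform index $J$ of sample $l$ with $Y\sim\mu_l^\omega$ so that the modified sample has quadratic cost at most $(f_l^I+1)^2/n$. By (F1),

$$n\mathbb E[Y^2\mathbf 1_{J\in I}]\le kM^4+1\le r^2.$$

Use the same coupling for the original sample. We obtain $\mathcal E_l^2\le(f_l^I+1)^2+(S_l+r)^2$. Hence there are $\alpha_l,\alpha_l'\ge0$ with $\alpha_l^2+\alpha_l'^2=1$ such that

$$\mathcal E_l\le\alpha_lf_l^I+\alpha_l'S_l+Cr.$$

Write $\omega=(\omega\cdot e)e+\omega_\parallel+\omega_\perp$, with $\omega_\parallel\in H_I\cap e^\perp$ and $\omega_\perp\in H_I^\perp$. For $i\in I$ put $a_i=\alpha'_{l(i)}(\omega\cdot X_i)/S_{l(i)}$. Then $|a|\le\sqrt2$, and Lemma 2.1 gives

$$\alpha_1'S_1+\alpha_2'S_2=\omega\cdot\sum_{i\in I}a_iX_i\le\sqrt{2k}\,M^2+R_{\alpha'}|\omega_\parallel|+Cr.$$

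Combine this with (S3) and $R_\alpha^2+R_{\alpha'}^2=R^2$:

$$\mathcal E_1+\mathcal E_2\le R_\alpha|\omega_\perp|+R_{\alpha'}|\omega_\parallel|+Cr\le R|\omega_\perp+\omega_\parallel|+Cr.$$

This proves the proposition on $\Omega$. On our event all $|X_i|\le2\sqrt d$, so both sides are $C\sqrt{nd}$-Lipschitz in $\omega$. The bound therefore extends to the sphere. ■

### 2.2. Proof of Lemma 2.1

The lemma is a variant of the restricted isometry estimates in [1]. By (F2), we may assume that $|X_i|\le R_{l(i)}+M^2$ for all $i$.

Fix distinct indices $i_1,\dots,i_m$ and coefficients $a_1,\dots,a_m\in d^{-2}\mathbb Z\cap[-1,1]$. Let $S_j=\sum_{s\le j}a_sX_{i_s}$ and $x_j=|X_{i_j}\cdot S_{j-1}|/|S_{j-1}|$, with $0/0=0$. Successive conditioning and (F1) give $\mathbb E\exp(c_0\sum_{j\le m}x_j)\le2^m$. There are at most $e^{3mM}$ choices of length $m$. So, except with probability $Ce^{-M}$, every choice of every length satisfies $\sum_{j\le m}x_j\le CmM$.

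Now let $|a|\le1$, and order the coefficients so that $|a_j|\le j^{-1/2}$. Summation by parts gives $\sum_j|a_j|x_j\le CM\sqrt k$. Expanding the squares shows that $S_*=\max_j|S_j|$ satisfies

$$S_*^2\le\sum_ja_j^2|X_{i_j}|^2+CM\sqrt k\,S_*.$$

Thus $S_*\le(\sum_ja_j^2|X_{i_j}|^2)^{1/2}+Cr$. Rounding arbitrary coefficients toward zero changes the sum by at most 1, and homogeneity completes the proof. ■

### 2.3. Proof of Lemma 2.2

From now on there is one law, and we drop the index $l$. Let $X$ have this law. Let $G\sim\mathcal N(0,\Sigma)$ and $G_0\sim\mathcal N(0,1)$, with $X,G,G_0$ independent. For a smooth function $\Psi$ put

$$\Psi^*_{jj'}=|\partial_{jj'}\Psi|+\sum_{j''}|\partial_{jj'j''}\Psi|.$$

**Lemma 2.3** *The net $\Omega$ has a partition into at most $\exp(d^{2/3})$ cells. For each cell there are a vector $s$ with $|s|\le1$, a number $\sigma\le2$ and numbers $\gamma_\omega\in[0,\sqrt\delta]$ with the following properties. The vectors $v_\omega=\omega-s$ satisfy $v_\omega^T\Sigma v_\omega+\gamma_\omega^2=\sigma^2$. Define*

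$$Y^\theta_\omega=s\cdot X+\cos\theta\;v_\omega\cdot X+\sin\theta\,(v_\omega\cdot G+\gamma_\omega G_0),\qquad0\le\theta\le\pi/2.$$

*For any finite list $(\omega_j)$ in the cell, write $Y^\theta=(Y^\theta_{\omega_j})_j$. Every smooth $\Psi$ with bounded derivatives satisfies*

$$\Big|\frac d{d\theta}\mathbb E\Psi(Y^\theta)\Big|\le C\delta\sum_{j,j'}\|\Psi^*_{jj'}(Y^\theta)\|_{p'}.\tag{S4}$$

**Lemma 2.4** *Let $T$ be a nonempty subset of a cell, and put $w(T)=\mathbb E\max_Th\cdot\omega$. Then $\mathbb E\max_Tf^2\le w(T)^2+Cr^2$.*

To deduce Lemma 2.2, normalize $\max A=0$. Points with $A<-2L\sqrt n$ cannot maximize $A+f$, so discard them. Refine the cells so that $A$ varies by at most 1 on each piece. There are at most $\exp(2d^{2/3})$ pieces, and each piece $T$ satisfies

$$\mathbb E\max_T[A+f]\le\max_TA+w(T)+Cr\le\mathbb E\max_\Omega[A+h\cdot\omega]+Cr.$$

By (S2), none of these maxima exceeds its mean by more than $3r$, except with probability $\exp(-d/(2M^8))$. The excess is always at most $2L\sqrt n$, so the exceptional event contributes at most 1. ■

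### 2.4. Proof of Lemma 2.3

#### 2.4.1 Preliminary analysis

We measure how far $v\cdot X$ is from obeying Gaussian integration by parts, and show that this seminorm is small for a random $v$. Interpolation with Stein kernels is a standard method; see [20, 21]. Deriving a decomposition from a small Gaussian width is in the spirit of [11].

#### 2.4.2 Formal proof

For smooth $\varphi$ with $\|\varphi(X)\|_{p'}+\|\nabla\varphi(X)\|_{p'}\le1$, let $B_\varphi=\mathbb E[\varphi(X)(\tau(X)-\Sigma)]$. Define $N(v)=\sup_\varphi|B_\varphi^Tv|$.

Let $U$ be a matrix with $\|U\|_{\rm HS}=1$. Apply (F3) to $\varphi(X)(UX)_i$ in coordinate $i$, and sum over $i$:

$$\langle B_\varphi,U\rangle=\mathbb E\big[\varphi\,(X^TUX-\mathbb EX^TUX)\big]-\mathbb E[(UX)^T\tau\nabla\varphi].$$

By (F1) and (F2), the centered quadratic form has $L_p$ norm at most $Cp^2\sqrt M$. By (F1) and (F3), $|UX|\,\|\tau\|_{\rm op}$ has $L_p$ norm at most $Cp^3M$. Hölder's inequality gives $\|B_\varphi\|_{\rm HS}\le Cp^3M$.

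Let $X'$ be an independent copy of $X$, and put $Q=(\tau(X)-\Sigma)(\tau(X')-\Sigma)^T$. For every $z$,

$$\begin{aligned}|B_\varphi^Tz|^2&=\|B_\varphi\|_{\rm HS}^2+\mathbb E[\varphi(X)\varphi(X')(z^TQz-\operatorname{tr}Q)]\\&\le Cp^6M^2+\|z^TQz-\operatorname{tr}Q\|_{L_p(X,X')}.\end{aligned}$$

The right side does not involve $\varphi$. For standard Gaussian $z$ and fixed $Q$, the $L_p$ norm of $z^TQz-\operatorname{tr}Q$ is at most $Cp\|Q\|_{\rm HS}\le Cp\sqrt d\,\|Q\|_{\rm op}$. Hence $\mathbb EN(z)^2\le Cp^6M^2\sqrt d$. By (F4), $\Omega$ splits into at most $\exp(Cd^{0.6})$ sets of $N$-diameter at most $\delta$.

In one such set, let $s$ minimize $s^T\Sigma s$ over the convex hull. Every point of the set satisfies $N(\omega-s)\le\delta$ and $(\omega-s)^T\Sigma s\ge0$. Remove the points with $(\omega-s)^T\Sigma s\le\delta$, assign them the center $s$, and repeat with the remaining points. The minimum rises by at least $2\delta$ in each round, so there are at most $1+1/\delta$ rounds.

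Subdivide each removed group so that $v_\omega^T\Sigma v_\omega\in[0,4]$ varies by at most $\delta$. Let $\sigma^2$ be its maximum on the resulting cell; this defines $\gamma_\omega$. The number of cells is at most $\exp(d^{2/3})$.

Finally, write $v_j=v_{\omega_j}$ and $\gamma_j=\gamma_{\omega_j}$. By (F3) and Gaussian integration by parts,

$$\frac d{d\theta}\mathbb E\Psi=-\sin\theta\sum_{j,j'}\mathbb E\Big[\partial_{jj'}\Psi\,\Big(v_j^T(\tau-\Sigma)(s+\cos\theta\,v_{j'})+v_j^T\Sigma s-\cos\theta\,\gamma_j\gamma_{j'}\Big)\Big].$$

The last two terms in parentheses are each at most $\delta$ in absolute value. For the first, note that all vectors $s+\cos\theta\,v_j$ have norm at most 1. Apply $N(v_j)\le\delta$ to the function $\varphi=\mathbb E[\partial_{jj'}\Psi\mid X]$. This proves (S4). ■

### 2.5. A Gaussian comparison

The following lemma is a form of Gordon's inequality [12]. We prove it by soft-maximum interpolation, as in [9].

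**Lemma 2.5** *Let $S\subset\mathbb R^m$ be a finite set of vectors of length $\sigma$, and let $\varphi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. If $Z\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $z\in\mathbb R^m$ are standard Gaussian, then*

$$\mathbb E\max_{v\in S}\varphi(Zv)\le\mathbb E\varphi(\sigma g)+\mathbb E\max_{v\in S}z\cdot v.$$

**Proof.** By mollification, assume that $\varphi$ is smooth. Take $Z,g,z$ independent, and put $y_v=\sqrt t\,Zv+\sqrt{1-t}\,\sigma g$ and $H_v=\varphi(y_v)+\sqrt{1-t}\,z\cdot v$. Let $\pi_v\propto e^{\lambda H_v}$ be probability weights.

The cross-covariance of $y_v$ and $y_{v'}$ has derivative $-\frac12|v-v'|^2I$, which vanishes for $v=v'$. Gaussian integration by parts therefore gives

$$\frac d{dt}\mathbb E\frac1\lambda\log\sum_ve^{\lambda H_v}=\frac\lambda4\mathbb E\sum_{v,v'}\pi_v\pi_{v'}|v-v'|^2\big(\nabla\varphi(y_v)\cdot\nabla\varphi(y_{v'})-1\big)\le0.$$

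Integrate over $t\in[0,1]$ and let $\lambda\to\infty$. ■

### 2.6. Proof of Lemma 2.4

We bound $f^2$ by a maximum of smooth centered sums, transfer that maximum from $\theta=0$ to $\theta=\pi/2$, and apply Lemma 2.5.

#### 2.6.1 Smoothed marginals

Let $\xi$ be an independent logistic variable, with distribution function $\ell(z)=1/(1+e^{-z})$. Put $\psi_x(y)=\ell((x-y)/\eta)$.

Each function $\psi\in\{\psi_x,1-\psi_x,\partial_x\psi_x\}$ satisfies $0<\psi\le e^p$ and $|\psi''|+|\psi'''|\le C\eta^{-3}\psi$. By (S4) and (S1),

$$\Big|\frac d{d\theta}\mathbb E\psi(Y_\omega^\theta)\Big|\le C\delta\eta^{-3}\big(\mathbb E\psi(Y_\omega^\theta)+e^{-p}\big).\tag{S5}$$

Thus $\mathbb E\psi(Y_\omega^\theta)+e^{-p}$ varies by a factor of at most $1+\kappa$ along the path.

All variables $Y_\omega^{\pi/2}$ in the cell have the same log-concave law $\tilde\mu$, namely that of $s\cdot X+\sigma G_0$. Let $F$, $F_\eta$ and $\tilde F$ be the distribution functions of $\omega\cdot X$, $\omega\cdot X+\eta\xi$ and $Y_\omega^{\pi/2}+\eta\xi$, respectively. These three laws are log-concave with variance at most $C$.

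For a distribution function $H$, write $u_H=\min(H,1-H)$. Put $V=u_{\tilde F}+\Delta$, which does not depend on $\omega$. Symmetry of $\xi$ gives $u_F\le2u_{F_\eta}$. Hence (S5) implies

$$u_F+\Delta\le CV,\qquad\tilde F'\le(1+\kappa)(F_\eta'+e^{-p}).\tag{S6}$$

#### 2.6.2 A variational bound

For $|x|\le L$ define

$$P_H(x,t)=2\int_x^{x+t}(H(y)-H(x))\,dy,\qquad c_{H,x}(a)=\max_{|x+t|\le L}[2at-P_H(x,t)].$$

For $a\ge0$ we have

$$c_{H,x}(a)=2\int_0^{L-x}\big(a-H(x+t)+H(x)\big)_+\,dt,\tag{S7}$$

and the reflected formula holds for $a<0$. The squared $W_2$ distance between the clipped versions of $H_1$ and $H$ equals

$$\int_{-L}^Lc_{H,x}(H_1(x)-H(x))\,dx.\tag{S8}$$

Indeed, the monotone coupling has cost

$$2\iint_{-L<x<y<L}\big[(H_1(x)-H(y))_++(H(x)-H_1(y))_+\big]\,dx\,dy,$$

which is (S8) by (S7) and its reflection.

Let $H\in\{F,\tilde F\}$ and $|a|\le CM^2\sqrt{\Delta(u_H(x)+\Delta)}$. The maximizer $t$ nearest to zero satisfies $|H(x+t)-H(x)|\le|a|$. If $|a|<u_H(x)/2$, then (F1) gives $|t|\le C|a|/u_H(x)$. In all cases $|t|\le2L$. Therefore

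$$|t|\le LM^3\sqrt{\frac\Delta{u_H(x)+\Delta}},\qquad c_{H,x}(a)\le M^C\Delta.\tag{S9}$$

Let $\mathcal T$ consist of the measurable functions $t$ on $[-L,L]$ with $|x+t(x)|\le L$ and $|t(x)|\le LM^3\sqrt{\Delta/V(x)}$. Put $\Pi(t)=\int_{-L}^LP_{\tilde F}(x,t(x))\,dx$. Let $a(x)=\hat\mu^\omega((-\infty,x])-F(x)$ and $a_\eta(x)=\mathbb E_\xi a(x-\eta\xi)$. We show that, on the event of (F5),

$$\frac{f(\omega)^2}n\le\sup_{t\in\mathcal T}\Big[2\int_{-L}^La_\eta t\,dx-\Pi(t)\Big]+M^C\kappa\Delta.\tag{S10}$$

**Exceptional points.** Let $q$ be the upper semicontinuous density of $F$. Call $x$ *good* if it is more than $3\kappa$ from a fixed mode of $q$ and from both endpoints of the interval $\{q\ge\zeta\}$. The other points have total length at most $18\kappa$. By (S9), they contribute at most $M^C\kappa\Delta$ to $f^2/n=\int c_{F,x}(a(x))\,dx$.

For good $x$, either $q<\zeta$ throughout $[x-2\kappa,x+2\kappa]$, or $\zeta\le q\le1/\kappa$ there. In the second case, concavity makes $\log q$ a $2M^2/\kappa$-Lipschitz function on $[x-\kappa,x+\kappa]$. In both cases,

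$$q(x+z)\le(1+\kappa)q(x+z')+\zeta\qquad(|z|,|z'|\le\kappa^3).\tag{S11}$$

**Replacing $F$ by $\tilde F$.** Fix a good $x$ and put $\iota(t)=F(x+t)-F(x)$. For $0\le t\le2L$ and $|z|\le\kappa^5$,

$$F(x+z+t)-F(x+z)\le(1+\kappa)\,\iota((1+\kappa)t)+\zeta.$$

If $t\le\kappa^3/2$, this follows directly from (S11). Otherwise, $[x+z,x+z+t]$ lies in $[x-\kappa^5,x+(1+\kappa)t]$, and (S11) bounds the mass to the left of $x$ by $4\kappa^2\iota(t)+\zeta$.

We have $\mathbb P(|\eta\xi|>\kappa^5)\le\zeta$. Average over $\xi$ and use (S6). With $\rho=1+3\kappa$, this gives

$$\tilde F(x+t)-\tilde F(x)\le\rho\,\iota(\rho t)+3\zeta.$$

Substitute this in (S7) and change variables; argue by reflection when $a(x)<0$. We obtain

$$c_{F,x}(a(x))\le c_{\tilde F,x}(\rho a(x)\pm3\zeta),$$

where the sign is that of $a(x)$. Let $t(x)$ be the maximizer on the right for good $x$, and let $t(x)=0$ elsewhere. By (F5), (S6) and (S9), we have $t\in\mathcal T$, and replacing $\rho a\pm3\zeta$ by $a$ costs at most $M^C\kappa\Delta$.

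**Replacing $a$ by $a_\eta$.** Let $J_x=[x-\kappa^5,x+\kappa^5]$. Then

$$|a_\eta(x)-a(x)|\le\sup_{y\in J_x}|a(y)-a(x)|+2\zeta.$$

For good $x$, (S11) gives $\mu^\omega(J_x)\le4\kappa^2u_F(x)+\zeta$.

If $u_F(x)\ge\Delta/\kappa^2$, then (F5) bounds the supremum by $CM^2\kappa\sqrt{\Delta u_F(x)}$. Its product with $|t(x)|$ is at most $M^C\kappa\Delta$.

For the remaining good $x$, the intervals $J_x$ lie in two rays of total $\mu^\omega$-mass at most $C\Delta/\kappa^2$. By (F5), the empirical mass of these rays obeys the same bound with a larger $C$. By Fubini's theorem, the integral of $(\hat\mu^\omega+\mu^\omega)(J_x)$ over these $x$ is at most $C\kappa^3\Delta$. Since $|t|\le2L$, this proves (S10).

#### 2.6.3 Interpolation

Put $\chi_x=\psi_x-\mathbf 1\{\tilde F(x)>1/2\}$, and define

$$g_t(y)=2\int_{-L}^Lt(x)\chi_x(y)\,dx,\qquad\Gamma(y)=\int_{-L}^L\sqrt{\Delta/V(x)}\;|\chi_x(y)|\,dx.$$

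Then $2\int a_\eta t\,dx=\int g_t\,d(\hat\mu^\omega-\mu^\omega)$. We have $|g_t|\le8L^2$ and $\Gamma\le2L$. The function $g_t$ and its first three derivatives are bounded in absolute value by $\eta^{-4}\Gamma$.

By (S5), $\mathbb E|\chi_x(Y_\omega^\theta)|\le2V(x)$. The derivative of this expectation in $\theta$ is at most $C\delta\eta^{-3}\min(V(x),1)$ in absolute value. Using Cauchy–Schwarz and $\min(V,1)\le\sqrt V$, we find that $m(\theta)=\mathbb Eg_t(Y_\omega^\theta)$ satisfies

$$\mathbb E\Gamma(Y_\omega^\theta)^2\le8L^2\Delta,\qquad|m|\le\eta^{-5}\sqrt\Delta,\qquad|m'|\le\delta\eta^{-5}\sqrt\Delta.\tag{S12}$$

**A finite family.** Each $g_t$ is analytic and bounded by $8L^2$ on the strip $|\operatorname{Im}y|\le\eta$. Outside $[-2L,2L]$, it is within $\zeta^2$ of its value at the nearer endpoint. It is therefore determined to uniform accuracy $\zeta/2$ by rounded Taylor polynomials of degree $CM^2$ at $CL/\eta$ points. Also $0\le\Pi\le8L^2$. Hence some $\mathcal T_0\subset\mathcal T$ with $\log|\mathcal T_0|\le\eta^{-C}\le d$ approximates every pair $(g_t,\Pi(t))$ uniformly within $\zeta$.

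Index $T\times\mathcal T_0$ by $j=(\omega,t)$, and write $g_j,m_j,\Pi_j$ accordingly. Take $n$ independent copies $(Y_{ij}^\theta)_j$ of the process. Put

$$z_{ij}=g_j(Y_{ij}^\theta)-m_j(\theta),\qquad H_j=\sum_iz_{ij}-n\Pi_j,\qquad S(\theta)=\frac1\lambda\log\sum_je^{\lambda H_j},$$

where $\lambda=1/\kappa$. Then $0\le S-\max_jH_j\le C\kappa dM$. Both $f^2$ and $|H_j|$ are at most $CL^2n$, so failure of (F5) has a negligible effect on expectations. Thus (S10) gives

$$\mathbb E\max_Tf^2\le\mathbb ES(0)+M^C\kappa d.\tag{S13}$$

**Removing one sample point from the weights.** Define probability weights $\pi_j\propto e^{\lambda H_j}$ and $\pi_j^i\propto e^{\lambda(H_j-z_{ij})}$. The weights $\pi^i$ are independent of the $i$th copy. Put

$$\Gamma_{ij}=\Gamma(Y_{ij}^\theta),\qquad \mathcal R_i=\sum_j(\pi_j+\pi_j^i)(\Gamma_{ij}^2+\Delta).$$

By Bernstein's inequality, (S12) and a union bound over $T$, we have $\mathbb E\max_j\sum_i\Gamma_{ij}^2\le CL^2dM$. This controls the terms weighted by $\pi$. Independence and (S12) control those weighted by $\pi^i$. Hence

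$$\sum_i\mathbb E\mathcal R_i\le M^Cd.\tag{S14}$$

We have $\pi_j/\pi_j^i=e^{\lambda z_{ij}}/Z_i$, where $Z_i=\sum_j\pi_j^ie^{\lambda z_{ij}}$ and $1/Z_i=\sum_j\pi_je^{-\lambda z_{ij}}$. Jensen's inequality gives

$$\lambda\sum_j\pi_j^iz_{ij}\le\log Z_i\le\lambda\sum_j\pi_jz_{ij}.$$

Combine this with $|\pi_j-\pi_j^i|\le(\pi_j+\pi_j^i)|\log(\pi_j/\pi_j^i)|$, the bound $|z_{ij}|\le\eta^{-5}(\Gamma_{ij}+\sqrt\Delta)$, and Cauchy–Schwarz. We obtain

$$\sum_j|\pi_j-\pi_j^i|(\Gamma_{ij}+\sqrt\Delta)\le\eta^{-C}\mathcal R_i.\tag{S15}$$

**The derivative.** Each $z_{ij}$ is centered for all $\theta$. Therefore

$$\frac d{d\theta}\mathbb ES=\sum_i\mathbb E\sum_j(\pi_j-\pi_j^i)\big(g_j'(Y_{ij}^\theta)\,\partial_\theta Y_{ij}^\theta-m_j'\big).\tag{S16}$$

By (S12) and (S15), the terms containing $m_j'$ contribute at most $\delta\eta^{-C}\sum_i\mathbb E\mathcal R_i$ in absolute value.

For the other terms, fix $i$, condition on the other copies, and freeze $\pi^i$ and $m_j$ at their current values. The $i$th term is then the derivative in (S4) for

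$$\Psi(y)=\frac1\lambda\log\sum_j\pi_j^ie^{\lambda(g_j(y_j)-m_j)}-\sum_j\pi_j^ig_j(y_j).$$

Its second derivatives are

$$\partial_{jj'}\Psi=\mathbf 1_{j=j'}\big[(\pi_j-\pi_j^i)g_j''+\lambda\pi_j(g_j')^2\big]-\lambda\pi_j\pi_{j'}g_j'g_{j'}'.$$

Since $\sum_l|\partial_l\pi_j|\le\lambda\pi_j(|g_j'|+\sum_l\pi_l|g_l'|)$, we get $\Psi^*_{jj'}\le\eta^{-C}B_{jj'}$, where

$$B_{jj'}=\pi_j\pi_{j'}\Gamma_{ij}\Gamma_{ij'}+\mathbf 1_{j=j'}\Big[|\pi_j-\pi_j^i|\Gamma_{ij}+\pi_j\Gamma_{ij}\Big(\Gamma_{ij}+\sum_l\pi_l\Gamma_{il}\Big)\Big].$$

By (S15) and Cauchy–Schwarz, $\sum_{j,j'}B_{jj'}\le\eta^{-C}\mathcal R_i$.

Moreover, $\pi_j\le e^{32\lambda L^2}\pi_j^i$. Thus $B_{jj'}\le e^pb_{jj'}$, where $b_{jj'}=\pi_j^i\pi_{j'}^i+\mathbf 1_{j=j'}\pi_j^i$. These numbers are fixed under the conditioning and sum to 2. Apply (S1) to $B_{jj'}/b_{jj'}$, and note that $e^{-p}\le\Delta\le\mathcal R_i$. Then (S4) bounds the $i$th term by $\delta\eta^{-C}\mathbb E\mathcal R_i$.

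Summing in (S16) and using (S14), we conclude that

$$|\mathbb ES(0)-\mathbb ES(\pi/2)|\le\delta\eta^{-C}d.\tag{S17}$$

#### 2.6.4 The Gaussian endpoint

Let $\tilde\mu_{n,\omega}$ be the empirical measure of the $n$ copies of $Y_\omega^{\pi/2}$, and put $U=\max_T\sqrt n\,W_2(\tilde\mu_{n,\omega},\tilde\mu)$.

Convolve both measures with the law of $\eta\xi$, and then clip them. Neither operation increases $W_2$. By (S8), the resulting squared distance is at least $H_j/n$, evaluated at $\theta=\pi/2$, for every $j=(\omega,t)$. Hence

$$S(\pi/2)\le U^2+C\kappa dM.$$

Condition on the variables $s\cdot X_i$. Apply Lemma 2.5 to the vectors $(\Sigma^{1/2}v_\omega,\gamma_\omega)$, which have length $\sigma$, and to the 1-Lipschitz function

$$\varphi(y)=\sqrt n\,W_2\Big(\frac1n\sum_i\delta_{s\cdot X_i+y_i},\ \tilde\mu\Big).$$

Together with (F1), this gives $\mathbb EU\le C\sqrt{\log(2n)}+w(T)+1$. By (F2), $\operatorname{Var}U\le CM$. Since $w(T)\le\sqrt d$, it follows that $\mathbb EU^2\le w(T)^2+r^2$.

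Combining these estimates with (S13) and (S17) yields

$$\mathbb E\max_Tf^2\le w(T)^2+r^2+(M^C\kappa+\delta\eta^{-C})d.$$

Choose $K$, and then $K'$, so that both terms in parentheses are at most $M^{-2}$. This proves Lemma 2.4 and completes the proof of Claim 1. ■

## 3. Proofs of Claim 2 and Claim 3

**Proof of Claim 2.** The first statement follows from (2). For the second, write $n=n_0/\lambda$. By (3),

$$\Big|D(\hat\mu,\hat\nu)-\sqrt{\beta^2+\lambda\epsilon(\epsilon+2\beta)}\Big|\le Cd^{-c}\sqrt{\lambda\epsilon(\epsilon+2\beta)}\le Cd^{-c/2}\sqrt\lambda\,\epsilon.$$

The quantity $\sqrt{\beta^2+\lambda\epsilon(\epsilon+2\beta)}-\beta$ lies in $[0,\sqrt\lambda\,\epsilon]$ when $\lambda\le1$. It is at least $\sqrt\lambda\,\epsilon$ when $\lambda\ge1$. Both assertions follow after enlarging $C$. ■

**Proof of Claim 3.** Stack the centered samples into a standard Gaussian matrix $Z\in\mathbb R^{2n\times d}$. Then $\mathcal E_1(\omega)+\mathcal E_2(\omega)=\varphi(Z\omega)$ for a $\sqrt2$-Lipschitz function $\varphi$ that does not depend on $\omega$. Lemma 2.5, applied to increasing finite subsets of the sphere, and (F1) give

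$$\mathbb E\max_{|\omega|=1}\varphi(Z\omega)\le\sqrt{2d}+C\sqrt{\log\log n}.$$

The maximum is $\sqrt2$-Lipschitz in $Z$. By Gaussian concentration, it exceeds its mean by more than $2\sqrt m$ with probability at most $e^{-m}$. The triangle inequality completes the proof. ■
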